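\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The number of strategies needed to realize equilibrium payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a game with a fixed number $n\geq 2$ of players must be in order to have prescribed equilibrium payoffs. Every polytope in $\R^n$ with $q$ vertices is the set of correlated equilibrium payoffs of a game with $q^{1/n}+O(1)$ strategies per player, and almost every such polytope requires $q^{1/n}$. Every union of $k$ boxes is the set of Nash equilibrium payoffs of a game with $(2k)^{1/n}+O(\log k)$ strategies per player, and the leading term is optimal in the worst case. Prescribing both sets, with the boxes inside the polytope, takes order $(k+q)^{1/n}$ strategies in the worst case. For two players and target sets in the unit square, the worst-case cost of approximation within $\epsilon$ is of order $\epsilon^{-2/3}$.
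\end{abstract}

\section{Introduction}

Lehrer, Solan and Viossat (2009), henceforth LSV, determined which pairs $(U,P)$ are the sets of Nash and correlated equilibrium payoffs of a bimatrix game: $U$ is a nonempty finite union of rectangles and $P$ is a polygon containing it. Call \emph{size} of a game the largest number of pure strategies of a player. The games of LSV have size $q$ for a polygon with $q$ vertices, $2k$ for a union of $k$ rectangles, and $2k+3q$ for both together. We determine how far these numbers can be reduced.

For polygons the answer is $\sqrt q$, up to an additive constant. Size $\lceil\sqrt q\,\rceil+68$ always suffices, and almost every polygon requires $\lceil\sqrt q\,\rceil$. Thus the two payoff matrices need asymptotically no more entries than the vertices have coordinates. For $n$ players, with boxes in place of rectangles, we obtain the following bounds.
\begin{center}
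\begin{tabular}{l|l|l}
Prescribed payoffs & Sufficient size & Necessary size\\ \hline
Correlated: $q$ vertices & $q^{1/n}+O(1)$ & $q^{1/n}$\\
Nash: $k$ points & $k^{1/n}+O(\log k)$ & $k^{1/n}$\\
Nash: $k$ boxes & $(2k)^{1/n}+O(\log k)$ & $(2k)^{1/n}$\\
Both: $k$ boxes, $q$ vertices & $3k^{1/n}+q^{1/n}+O(\log k)$ & $(2k+q)^{1/n}$
\end{tabular}
\end{center}
The upper bounds hold for all targets, with $U\subset P$ in the last line. The lower bounds hold for almost all targets in which the boxes are disjoint and, in the last line, interior to $P$. The last line is sharp only up to a constant factor.

LSV also approximate a finite set $U$ and a polytope $P\supset U$ on an open set of games. For two players, targets in the unit square and precision $\epsilon$, their construction gives size $O(\epsilon^{-2})$. We show that the optimal worst-case order is $\epsilon^{-2/3}$.

Later work has mainly enlarged the class of realizable sets. In particular, Vigeral (n.d.) realizes every nonempty compact semi-algebraic set as a set of Nash equilibrium payoffs when $n\geq3$. We know of no earlier reduction of the sizes in LSV. The closest quantitative results concern linear programs. Fiorini, Rothvo\ss{} and Tiwary (2012) show by counting parameters that a generic $q$-gon is not the projection of a polytope with fewer than $\sqrt{2q}$ facets, and the lower bounds in the table adapt this idea. Black et al.\ (2026) obtain the order $\sqrt q$ for the related notion of virtual extension complexity.

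Most of our work goes into the matching constructions. We take from LSV the idea of enlarging a game while keeping its old strategies as an outside option. Enforcing constraints through unplayed strategies is familiar from Gilboa and Zemel (1989) and Conitzer and Sandholm (2008). The exponent $2/3$ comes from two techniques used for neural networks: extracting many digits from one parameter (Bartlett, Maiorov and Meir, 1998; Yarotsky, 2018) and counting sign patterns (Goldberg and Jerrum, 1995).\\

\emph{Notations and definitions}: there are $n\geq 2$ players, indexed modulo $n$. Constants in the size bounds depend only on $n$, and we take $k\geq2$ when writing $O(\log k)$. A game $G$ has finite strategy sets $S_i$ and payoff functions $u_i$ on $S=\prod_iS_i$. A probability $\mu$ on $S$ is a correlated equilibrium (Aumann, 1974) if
\[
\sum_{s_{-i}}\mu(s_i,s_{-i})\,[u_i(s_i,s_{-i})-u_i(s_i',s_{-i})]\geq0\qquad\text{for all } i,\ s_i,\ s_i'.
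\]
It is \emph{strict} if the inequality is strict whenever $s_i$ has positive probability and $s_i'\neq s_i$. Nash equilibria are the correlated equilibria that are product probabilities. The two sets of equilibrium payoffs are written $CEP(G)$ and $NEP(G)$.

A \emph{box} is a product of $n$ nonempty compact intervals, possibly reduced to points. We use the maximum norm, and two compact sets are \emph{$\epsilon$-close} if their Hausdorff distance is less than $\epsilon$. For $y\in\R^n$ let $\hat y=(1,y)\in\R^{n+1}$, and for a polytope $P$ let $\hat P$ be the convex cone $\{\lambda\hat y:\lambda\geq0,\ y\in P\}$. The closed ball of radius $\delta$ around the origin of $\R^{n+1}$ is $\B(\delta)$.

\section{Main results}

Our first result concerns correlated equilibria.

\begin{proposition}\label{prop:cor}
Let $G$ be an $n$-player game and let $P\supset CEP(G)$ be a polytope with $q$ vertices. By adding at most $\lceil q^{1/n}\rceil+20n+27$ strategies for each player, one can obtain a game $\Gamma$ with the same Nash equilibria as $G$ and with $CEP(\Gamma)=P$.
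\end{proposition}

Starting from a game with a single profile, we see that every polytope with $q$ vertices is realized in size at most $\lceil q^{1/n}\rceil+20n+28$.

All our constructions use the following device. A \emph{scheme} gives each player $i$ a nonempty finite set $T_i$ and, with $T=\prod_iT_i$:
\begin{itemize}
\item a \emph{reward} $f_i:T_{-i}\to\R$ and a \emph{surplus} $v_i:T\to\R$;
\item a set $D_i\subset T$ of profiles that he \emph{vetoes};
\item a finite set $C_i$ of functions $c:T_{-i}\to\R$, called \emph{tests}.
\end{itemize}
Given a game $G$ and $L>0$, let $\Gamma_L$ be the game in which player $i$ has the strategy set $S_i\sqcup T_i\sqcup C_i$ and the following payoffs:
\[
\begin{array}{c|ccc}
 & s_{-i}\in S_{-i} & s_{-i}\in T_{-i} & \text{otherwise}\\ \hline
s_i\in S_i & u_i & f_i & 0\\
s_i\in T_i & -L^2 & f_i+v_i-L\one_{D_i} & -L^2\\
s_i=c\in C_i & -L^2 & f_i+Lc & -L^2
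\end{array}
\]

For a nonnegative measure $\nu$ on $T$, let $\nu[F]$ be the integral of $F$, and let $\nu_{t_i}$ be the restriction of $\nu$ to the profiles in which $i$ plays $t_i$. Put
\[
X(\nu)=(\nu(T),\nu[f_1],\dots,\nu[f_n]),\qquad \sigma(\nu)=\sum_i\nu[v_i].
\]
We call $\nu$ \emph{feasible} if, for all $i$, $t_i\in T_i$ and $c\in C_i$,
\begin{equation}\label{eq:feas}
\nu(D_i)=0,\qquad \nu_{t_i}[c]\leq0,\qquad \nu_{t_i}[v_i]\geq0.
\end{equation}
The deviation from $t_i$ to $t_i'\in T_i$ \emph{meets a veto} if $(t_i',t_{-i})\in D_i$ for some $t_{-i}$ with $\nu(t_i,t_{-i})>0$. A feasible probability is \emph{balanced} if $\sigma(\nu)=0$ and every such deviation either meets a veto or satisfies $\nu_{t_i}[v_i(t_i',\cdot)]\leq0$. A strategy $t_i$ is \emph{neutral} if $v_i(t_i,\cdot)=0$.

\begin{lemma}\label{lm:scheme}
Each of the following holds for all sufficiently large $L$.
\begin{enumerate}
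\item[(a)] Every correlated equilibrium of $G$ is one of $\Gamma_L$. So is any given balanced probability $\nu$, with payoff $\nu[f]$. One threshold for $L$ serves a family of balanced probabilities if the vetoes needed have conditional probabilities bounded away from zero.
\item[(b)] Let $P\supset CEP(G)$ be a polytope. If $X(\nu)+\B(4\sigma(\nu))\subset\hat P$ for every feasible $\nu$, then $CEP(\Gamma_L)\subset P$.
\item[(c)] Every Nash equilibrium of $\Gamma_L$ is a Nash equilibrium of $G$ or a balanced product probability, under either of these assumptions:
\begin{enumerate}
\item[(c1)] no product probability is feasible;
\item[(c2)] every feasible product probability uses a neutral strategy of each player, and every vetoed profile is vetoed by a player whose strategy in it is neutral.
\end{enumerate}
\end{enumerate}
\end{lemma}

The lemma is proved in the appendix. To prove proposition \ref{prop:cor}, we store one vertex in each cell of a table, with one coordinate in each player's surplus. The equilibrium conditions compare each stored coordinate with the realized one in only one direction. We therefore choose coordinates in which any slack moves the payoff towards the interior of $P$.

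\begin{proof}[Proof of proposition \ref{prop:cor}]
If $P$ is a point, take $\Gamma=G$. Otherwise let $V$ be the linear span of $\hat P$.

\emph{Step 1: coordinates.} There are linear forms $\ell_0,\dots,\ell_n$ on $V$ such that $\ell_0(\hat p)\neq0$ for every vertex $p$ and, for $Z\in V$,
\begin{equation}\label{eq:inward}
\ell_0(Z)=0,\ \ \ell_1(Z),\dots,\ell_n(Z)\geq0\quad\Longrightarrow\quad Z+\B\Big(4\sum_{j=1}^n\ell_j(Z)\Big)\subset\hat P.
\end{equation}
Indeed, if $\dim P=n$, choose $\ell_0$ so that its kernel meets the interior of $\hat P$ and contains no $\hat p$ with $p$ a vertex. Take a basis $z_1,\dots,z_n$ of the kernel in that interior, scaled so that $z_j+\B(4)\subset\hat P$, and let $\ell_j(z_i)=\delta_{ij}$. The set in (\ref{eq:inward}) is then $\sum_j\ell_j(Z)(z_j+\B(4))$. If $\dim P<n$, let $\ell_0$ be the first coordinate. Choose $\ell_1,\dots,\ell_{n-1}$ so that together with $\ell_0$ they span the dual of $V$, and put $\ell_n=-(\ell_1+\dots+\ell_{n-1})$. The hypothesis of (\ref{eq:inward}) then forces $Z=0$.

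The \emph{sign} of a point $y$ of the affine hull of $P$ is the sign of $\ell_0(\hat y)$. A finite subset of an open half-space lies in a simplex contained in that half-space. So we can choose at most $2(n+1)$ points $y_l$ of nonzero sign such that every vertex is a convex combination of the $y_l$ of its own sign. We call the indices $l$ \emph{labels}. Rescale $\ell_0$ so that $|\ell_0(\hat y_l)|<1$ for all $l$, and define $\rho_l>0$ and $N_l$ by
\begin{equation}\label{eq:rho}
N_l=2n+1+\rho_l,\qquad \rho_l/N_l=|\ell_0(\hat y_l)|.
\end{equation}

\emph{Step 2: the scheme.} Each player has $r=\lceil q^{1/n}\rceil+1$ \emph{main} strategies, numbered $1,\dots,r$. Attach a vertex $p(b)$ to each profile $b$ of main strategies, so that every vertex occurs and the sign of $p(b)$ depends only on $b_1$. This is possible because separating the two signs costs at most one extra strategy of player $1$. Call this sign the sign of $b_1$, and put
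\[
Y_b=\widehat{p(b)}\,/\,\big|\ell_0(\widehat{p(b)})\big|.
\]

For each label, each player also has five strategies of \emph{kind} $A$ and five of kind $B$, distinguished by a \emph{colour} in $\Z_5$. The allowed profiles are the main profiles and the following ones, in which all non-main strategies must have the same label $l$.
\begin{itemize}
\item \emph{$j$-links}: player $j$ plays a main strategy and the others play kind $A$. For $j=1$, the main strategy must have the sign of $y_l$.
\item \emph{$j$-bridges}: player $j$ plays kind $B$ and the others play kind $A$. The colours $\psi$ of player $j$ and $\varphi$ of player $j+1$ must satisfy $\varphi-\psi\in\{-1,0,1\}$.
\item \emph{Centres}: all players play kind $B$.
\end{itemize}
Every player vetoes all other profiles. For two players the pattern is
\[
\begin{array}{c|ccc}
 & \text{main} & A & B\\ \hline
\text{main} & \text{main} & \text{1-link} & \text{veto}\\
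A & \text{2-link} & \text{veto} & \text{2-bridge}\\
B & \text{veto} & \text{1-bridge} & \text{centre}
\end{array}
\]

On $T_{-j}$, let $I_M$ and $I_B$ indicate that player $j-1$ plays a main strategy and a strategy of kind $B$, respectively. Let $I_l$ indicate that all players other than $j$ play kind $A$ with label $l$, and let $I_A=\sum_lI_l$. Player $j$ has the reward $f_j=\frac12\sum_lN_l\,y_{l,j}I_l$ and the six tests
\begin{equation}\label{eq:tests}
\pm\Big(I_M-\sum_l\rho_lI_l\Big)-KI_B,\qquad \pm(I_M-I_B)-KI_A,\qquad \pm(I_A-I_B)-KI_M.
\end{equation}

Player $j$ receives the surplus $-\ell_j(Y_b)$ at a main profile $b$, and $N_l\ell_j(\hat y_l)$ at a $j$-link with label $l$. In addition, player $j+1$ transfers to player $j$ the following amounts of surplus:
\begin{itemize}
\item $\gamma_a(\varphi)$ at a $j$-link where $j$ plays $a$ and $j+1$ has colour $\varphi$;
\item $H(\varphi-\psi)\in\{-H,0,H\}$ at a $j$-bridge.
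\end{itemize}
All other surpluses are zero. The functions $\gamma_a$ and the constants $H,K$ are chosen in step 4. Each player has at most $r+20(n+1)+6$ new strategies, as required.

\emph{Step 3: feasible measures.} Let $\nu$ be feasible, and let $\xi_l$ be the mass of the centres with label $l$. A player who plays kind $B$ never sees $I_M=1$, so the third pair of tests shows that the $j$-bridges with label $l$ have mass $\xi_l$ for every $j$. A player who plays kind $A$ never sees $I_A=1$, so the second pair shows the same for the $j$-links. Now apply the first pair to the main strategies of player $1$. It shows that the main profiles of a given sign have mass $\sum\rho_l\xi_l$, the sum running over the labels of that sign. Hence
\[
X:=X(\nu)=\sum_lN_l\xi_l\,\hat y_l.
\]
Put $Y=\sum_b\nu(b)Y_b\in\hat P$. By (\ref{eq:rho}), $\ell_0(X-Y)=0$.

Add the surpluses of the main strategies of $j$, the $B$ strategies of $j$, and the $A$ strategies of $j+1$. The transfers cancel, and the total is $\ell_j(X-Y)$. So these $n$ numbers are nonnegative, and their sum is $\sigma(\nu)$. By (\ref{eq:inward}),
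\[
X+\B(4\sigma(\nu))\subset Y+\hat P\subset\hat P.
\]
Lemma \ref{lm:scheme}(b) gives $CEP(\Gamma_L)\subset P$ for large $L$.

In a feasible probability some $\xi_l$ is positive, so every player uses kind $A$. Profiles consisting only of kind $A$ are vetoed, so no product probability is feasible. By lemma \ref{lm:scheme}(a) and (c), $\Gamma_L$ has the same Nash equilibria as $G$.

\emph{Step 4: reaching the vertices.} Choose $r$ distinct, strictly positive probability vectors $\pi_1,\dots,\pi_r$ on $\Z_5$ that lie on a circle. Each is a vertex of their convex hull. So there are functions $\gamma_a$ on $\Z_5$ with
\[
\pi_a[\gamma_a]=0,\qquad \pi_a[\gamma_{a'}]\leq-R\quad(a'\neq a),
\]
where $R$ is as large as we please. For each $a$, consider the equations
\begin{equation}\label{eq:flow}
H(w_{\varphi+1}-w_{\varphi-1})=\pi_a(\varphi)\gamma_a(\varphi)\qquad(\varphi\in\Z_5).
\end{equation}
The right sides sum to zero and $2$ generates $\Z_5$, so there is a strictly positive solution $w$ of order $1/H$. Define a probability $\kappa_a$ on pairs $(\psi,\varphi)$ by
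\[
\kappa_a(\psi,\psi\pm1)=w_\psi,\qquad \kappa_a(\varphi,\varphi)=\pi_a(\varphi)-w_{\varphi-1}-w_{\varphi+1}.
\]
For large $H$ these fifteen numbers are positive. The marginal law of $\varphi$ is $\pi_a$.

Fix a main profile $b$. Write $p(b)=\sum_l\lambda_ly_l$ as a convex combination of points of its own sign, and put $\xi_l=\lambda_l/N_l$. Define a probability $\nu^b$ as follows. The profile $b$ has mass $\sum_l\rho_l\xi_l$. For each $l$, each of the $2n+1$ patterns (centre, $j$-link, $j$-bridge) has mass $\xi_l$, and player $j$ plays $b_j$ in the $j$-link. Colours are drawn independently of the pattern: the $B$ colour of $j$ and the $A$ colour of $j+1$ have joint law $\kappa_{b_j}$, independently over $j$. For this measure, (\ref{eq:rho}) gives $X=Y=\widehat{p(b)}$.

We check that $\nu^b$ is balanced. Each strategy it uses satisfies one pair of tests in (\ref{eq:tests}) with equality. In the other two pairs, the indicator multiplying $K$ has positive conditional probability, so these tests hold for large $K$. The surplus of $b_j$ is $\ell_j(X-Y)+\sum_l\xi_l\,\pi_{b_j}[\gamma_{b_j}]=0$. Strategies of kind $B$ have surplus zero because $\kappa_a(\psi,\psi+1)=\kappa_a(\psi,\psi-1)$, and those of kind $A$ because of (\ref{eq:flow}).

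It remains to examine the deviations of a player $j$. No allowed profile contains both a main strategy and one of kind $B$, or consists of kind $A$ only. Therefore:
\begin{itemize}
\item from $b_j$, a move to kind $A$ meets a veto at a $j$-link, and a move to kind $B$ meets one at $b$;
\item from kind $A$, a move to a main strategy meets a veto at a $(j-1)$-bridge, and a move to kind $B$ meets one at a $(j-1)$-link;
\item from kind $B$, a move to a main strategy meets a veto at a centre, and a move to kind $A$ meets one at a $j$-bridge.
\end{itemize}
A change of label or colour within a kind meets a veto at a bridge, since all fifteen allowed pairs of colours occur. Finally, a move from $b_j$ to another main strategy either meets a veto or has a surplus of at most $C-R\sum_l\xi_l$, with $C$ independent of $R$. This is negative for large $R$.

There are finitely many $b$, so we may choose $R$, $H$, $K$ and $L$, in this order, to serve for all of them. By lemma \ref{lm:scheme}(a), every vertex of $P$ belongs to the convex set $CEP(\Gamma_L)$.
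\end{proof}

We turn to Nash equilibria. The next two proofs share a common \emph{frame}. Given $r\geq1$, put $h=\lceil\log_2r\rceil$ and $g=h+2$. Each $T_i$ is divided into $g$ \emph{groups}: a main group, a \emph{register}, and $h$ digit groups $\{(d,0),(d,1)\}$, $1\leq d\leq h$. Each main strategy has an \emph{index} $a\in\{0,\dots,r-1\}$. We say that $(d,x)$ \emph{contradicts} $a$ if the $d$-th binary digit of $a$ is not $x$. All players veto the profiles in which some player $i$ plays a main strategy whose index is contradicted by player $i+1$.

Let $E_i$ indicate that all players other than $i$ play main strategies. Player $i$ has the tests
\begin{equation}\label{eq:frame}
\pm(E_i-g^{1-n}),\qquad \pm(\one_{t_j\in Q}-1/g)\quad\text{for each $j\neq i$ and each group $Q$ of $j$}.
\end{equation}
The digits and these tests use $O(h+1)$ strategies. In a feasible product probability every group has mass $1/g$. Because of the vetoes, each player then uses a single index, and a single strategy in each digit group.

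\begin{proposition}\label{prop:nash}
Every union $U$ of $k$ boxes in $\R^n$ is the set of Nash equilibrium payoffs of a game of size at most $(2k)^{1/n}+O(\log k)$. If $U$ consists of $k$ points, size $k^{1/n}+O(\log k)$ suffices.
\end{proposition}

\begin{proof}
Half of the cells will store lower endpoints and the other half upper endpoints. Let $U\subset(-M,M)^n$, and use the frame with $r=\lceil (2k)^{1/n}/2\rceil$. The main strategies are the pairs $(a,e)$, with index $a$ and \emph{parity} $e\in\{0,1\}$. A main profile is \emph{even} if its parities have even sum. There are $(2r)^n/2\geq k$ even profiles. Attach to each even $b$ one of the boxes, written $\prod_i[p_i^-(b),p_i^+(b)]$, so that every box occurs.

The register consists of the six triples $(e,z^-,z^+)$ with parity $e\in\{0,1\}$, $z^\pm\in\{-M,M\}$ and $z^-\leq z^+$. We add two vetoes. Player $i+1$ vetoes the profiles in which he plays a register strategy and $i$ plays a main strategy of the other parity; player $i$ does not share this veto. All players veto the profiles of $n$ register strategies whose parities have odd sum.

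The reward $f_i$ is $gz^+$ if player $i+1$ plays $(e,z^-,z^+)$, and $0$ otherwise. A main strategy of player $i$ has the surplus:
\begin{itemize}
\item $gz^-$ if $i+1$ plays a register strategy of the same parity;
\item $gz^+$ if $i+1$ plays a register strategy of the other parity;
\item $-g^{n-1}p_i^-(b)$ at an even profile $b$;
\item $-g^{n-1}p_i^+(b)$ at the profile obtained from an even $b$ by switching the parity of $i$.
\end{itemize}
All other surpluses are zero, so (c2) holds.

Consider a product probability that satisfies (\ref{eq:frame}) and gives no mass to vetoed profiles. Each player $i$ uses a single main strategy $b_i$, the register strategies used by $i+1$ have the parity of $b_i$, and $b$ is even. Let $\bar z_i^-\leq\bar z_i^+$ be the means of $z^-$ and $z^+$ within the register of $i+1$. Any even $b$ and any values $-M\leq\bar z_i^-\leq\bar z_i^+\leq M$ can occur.

The expected reward of $i$ is $\bar z_i^+$, and the expected surplus of $b_i$ is $\bar z_i^--p_i^-(b)$. The main strategy with the same index and the other parity meets no veto of $i$, and its expected surplus is $\bar z_i^+-p_i^+(b)$. Every other main strategy meets a veto with probability at least $1/g$. So the probability is balanced exactly when
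\[
p_i^-(b)=\bar z_i^-\leq\bar z_i^+\leq p_i^+(b)\qquad\text{for all }i.
\]
The payoffs of balanced product probabilities thus form exactly the set $U$. Apply lemma \ref{lm:scheme}(a) and (c) to a one-profile game with payoff in $U$. The resulting game has size $2r+O(\log k)$.

For $k$ points, take $r=\lceil k^{1/n}\rceil$, keep only parity $0$, and keep only the register strategies with $z^-=z^+$. The condition for balance becomes $\bar z_i^+=p_i^-(b)$, and we conclude in the same way.
\end{proof}

This proof gives no control of correlated equilibria. We can obtain it at the cost of a constant factor.

\begin{lemma}\label{lm:conv}
For every union $U$ of $k$ boxes there is a game $G$ of size at most $3k^{1/n}+O(\log k)$ with $NEP(G)=U$ and $CEP(G)=Conv(U)$.
\end{lemma}

\begin{proof}
Use the frame with $r=\lceil k^{1/n}\rceil$ and one main strategy per index. Attach a box $\prod_i[p_i^-(b),p_i^+(b)]$ to each main profile $b$, so that every box occurs. The register is $\{-M,M\}$, where $U\subset(-M,M)^n$. The reward $f_i$ is $gz$ if player $i+1$ plays the register strategy $z$, and $0$ otherwise. All surpluses are zero. Hence (c2) holds and every feasible probability is balanced.

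Let $F(a,t_{-i})$ be a function of a main strategy $a$ of player $i$ and of the other players' strategies. To \emph{impose} $F\leq0$ means to give player $i$ the $r$ tests
\[
F(a,\cdot)-g\,\|F\|_\infty\,\one_{\{t_{i+1}\text{ contradicts }a\}},\qquad a=0,\dots,r-1.
\]
Every feasible $\nu$ then satisfies $\nu_a[F(a,\cdot)]\leq0$ for all $a$. Conversely, take a product probability that respects the frame and in which $i$ uses $a$. Every other index is contradicted with probability at least $1/g$. So all $r$ tests hold as soon as $F(a,\cdot)$ has nonpositive expectation.

Impose on each player $i$ the two inequalities
\begin{equation}\label{eq:box}
g^{n-1}p_i^-E_i\leq f_i\leq g^{n-1}p_i^+E_i,
\end{equation}
where $p_i^\pm E_i$ is zero outside main profiles. For a product probability with main profile $b$, they say that the payoff lies in the box of $b$. So the payoffs of feasible product probabilities form exactly $U$.

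Now let $\nu$ be any feasible probability. By (\ref{eq:frame}), the main profiles have total mass $g^{-n}$, so $\lambda(b)=g^n\nu(b)$ is a probability. The reward $f_i$ depends only on $t_{i+1}$, and given $t_{i+1}$, player $i$ plays a main strategy with probability $1/g$. Hence $\sum_a\nu_a[f_i]=\nu[f_i]/g$. Summing (\ref{eq:box}) over $a$ gives
\[
\sum_b\lambda(b)p_i^-(b)\leq\nu[f_i]\leq\sum_b\lambda(b)p_i^+(b)\qquad\text{for all }i.
\]
Thus $\nu[f]$ lies in the $\lambda$-average of the boxes, which is contained in $Conv(U)$. Apply the three parts of lemma \ref{lm:scheme} to a one-profile game with payoff in $U$. The size is $3r+O(\log k)$.
\end{proof}

\begin{corollary}\label{cor:joint}
Let $U\subset\R^n$ be a union of $k$ boxes and let $P\supset U$ be a polytope with $q$ vertices. There is a game $\Gamma$ of size at most $3k^{1/n}+q^{1/n}+O(\log k)$ with $NEP(\Gamma)=U$ and $CEP(\Gamma)=P$.
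\end{corollary}

\begin{proof}
Apply proposition \ref{prop:cor} to the game of lemma \ref{lm:conv}.
\end{proof}

To state the lower bounds, we give a \emph{weight} $W$ to each family of targets:
\begin{itemize}
\item $W=q$ for polytopes $P$ with $q$ vertices, as targets for $CEP$;
\item $W=k$ for sets $U$ of $k$ points, and $W=2k$ for unions $U$ of $k$ disjoint boxes with nonempty interiors, as targets for $NEP$;
\item the sum of the two weights for pairs $(U,P)$ with $U$ in the interior of $P$.
\end{itemize}
Listing the vertices, points and endpoints parametrizes each family by an open semi-algebraic subset of $\R^{nW}$. ``Almost every'' refers to Lebesgue measure on this set.

\begin{proposition}\label{prop:lower}
For almost every target in a family of weight $W$, there is $\epsilon>0$ such that every game whose corresponding payoff sets are $\epsilon$-close to the target has at least $W$ strategy profiles. In particular, such a game has size at least $W^{1/n}$.
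\end{proposition}

\begin{proof}
We use standard facts on semi-algebraic sets (Bochnak, Coste and Roy, 1998, chapter 2). They are stable under first-order definitions, closure preserves their dimension, and semi-algebraic maps do not increase it. Moreover, a semi-algebraic set with empty interior has measure zero.

Fix strategy sets with $W'<W$ profiles; there are finitely many choices. The games on these sets form the space $\R^{nW'}$. Let $d(\Gamma,\omega)$ be the Hausdorff distance between the payoff set of $\Gamma$ and the target with parameter $\omega$. For pairs, take the larger of the two distances. The function $d$ is semi-algebraic, and it is continuous in $\omega$.

Suppose that the semi-algebraic set $\{\omega:\inf_\Gamma d(\Gamma,\omega)=0\}$ has positive measure. It then contains a closed ball $Q$. Two parameters describe the same target only if they differ by a reordering of the lists. After shrinking $Q$, distinct points of $Q$ therefore describe distinct targets.

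Let $\Phi(\Gamma)$ be the lexicographically first minimizer of $d(\Gamma,\cdot)$ on $Q$. This defines a semi-algebraic map. Given $\omega\in Q$, choose games $\Gamma_m$ with $d(\Gamma_m,\omega)\to0$. The targets with parameters $\Phi(\Gamma_m)$ converge to the target of $\omega$, so $\Phi(\Gamma_m)\to\omega$ by compactness of $Q$. The image of $\Phi$ is thus dense in $Q$ and has dimension $nW$. But its dimension is at most $nW'$, a contradiction.
\end{proof}

This completes the table of the introduction. Corollary \ref{cor:joint} is optimal up to a constant factor, and asymptotically optimal when $k=o(q)$. We do not know whether size $(1+o(1))(2k+q)^{1/n}$ suffices for all pairs $(U,P)$.

\section{Genericity}

Our games contain many ties, and one might suspect that their small size depends on this. We show that the bound of corollary \ref{cor:joint} can be kept on an open set of games. As in LSV, we take $U$ finite and ask for approximate realization.

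\begin{proposition}\label{prop:gen}
Let $U\subset\R^n$ consist of $k$ points, let $P\supset U$ be a polytope with $q$ vertices, and let $\epsilon>0$. There is a nonempty open set of games of size at most $3k^{1/n}+q^{1/n}+O(\log k)$ on which $NEP$ is $\epsilon$-close to $U$ and $CEP$ is $\epsilon$-close to $P$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the game of corollary \ref{cor:joint}. It contains a first scheme, from lemma \ref{lm:conv}, and a second one, from proposition \ref{prop:cor}. (If $P$ is a point, the second is absent and is not needed below.) Both equilibrium correspondences have closed graphs. So in all games near $\Gamma$, every Nash payoff is within $\epsilon$ of $U$ and every correlated equilibrium payoff is within $\epsilon$ of $P$. It suffices to find games arbitrarily near $\Gamma$ in which the equilibria giving the points of $U$ and the vertices of $P$ persist under small perturbations.

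Let $\eta>0$ be small. Add $\eta$ to all payoffs on the set $T$ of the second scheme. By step 4 above, with $L$ large, deviations from $\nu^b$ within $T_i$ are strictly unprofitable. All other deviations now lose at least $\eta$. So each $\nu^b$ becomes a strict correlated equilibrium, and it remains an equilibrium in all nearby games.

On the set $T$ of the first scheme, add $\eta(1+\chi_i)$ to the payoff of player $i$, where
\[
\chi_i(t)=\begin{cases}
f_i-g^{n-1}p_i^-E_i&\text{if $t_i$ is main},\\
\one_{\{t_{i+1}\text{ is in the same group as }t_i\}}-1/g&\text{if $t_i$ is a digit},\\
\one_{\{t_{i+1}\text{ is main}\}}-1/g&\text{if }t_i=M,\\
0&\text{if }t_i=-M.
\end{cases}
\]
The two perturbations do not interact, since no unilateral deviation leads from one set $T$ to the other.

Let $x$ be a feasible product probability of the first scheme. Each player uses both register strategies and one strategy in every other group. For each of these strategies $\chi_i$ has expectation zero, so they remain equally good. All other strategies are strictly worse. Indeed, unused main and digit strategies meet a veto, and the remaining strategies do not receive the bonus $\eta$.

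Parametrize the mixed profiles with the support of $x$ by $g$ numbers per player: the masses of the $g-1$ groups other than the register, and the conditional probability of $M$ within the register. Indifference with $-M$ gives $g$ equations per player. The equations of the non-main strategies of $i$ say that the $g-1$ masses of $i+1$ equal $1/g$. The equation of the main strategy of $i$ has a nonzero derivative in the register parameter of $i+1$, and involves no other register parameter. The Jacobian is therefore triangular and invertible. By the implicit function theorem, every sufficiently close game has a Nash equilibrium near $x$.
\end{proof}

By proposition \ref{prop:lower}, the order $(k+q)^{1/n}$ cannot be improved when $\epsilon$ is arbitrarily small. One may instead fix $\epsilon$ and let the target vary. Let $m(\epsilon)$ be the least $m$ with the following property: for every nonempty finite set $U$ and every polytope $P$ with $U\subset P\subset[0,1]^2$, there is a nonempty open set of bimatrix games of size at most $m$ on which $NEP$ is $\epsilon$-close to $U$ and $CEP$ is $\epsilon$-close to $P$. Rounding to a grid and applying proposition \ref{prop:gen} gives $m(\epsilon)=O(1/\epsilon)$. The true order is smaller, because one payoff entry can describe many grid points.

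\begin{proposition}\label{prop:eps}
There are constants $c,C>0$ such that, for $0<\epsilon<1$,
\[
c\,\epsilon^{-2/3}\leq m(\epsilon)\leq C\,\epsilon^{-2/3}.
\]
The lower bound holds even if one asks only for a single game, with no condition on its correlated equilibria.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $N=\lceil4/\epsilon\rceil$. Round the points of $U$ and the vertices of $P$ to the grid of step $1/N$. Let $U'$ be the rounded set $U$, and let $P'$ be the convex hull of all rounded points. It suffices to approximate $(U',P')$ within $\epsilon/2$. The polytope $P'$ has at most two vertices on each horizontal grid line, so the scheme of proposition \ref{prop:cor} will cost $O(N^{1/2})$ strategies.

Let $s=\lceil N^{2/3}\rceil$, and cut the horizontal grid lines into $O(N^{4/3})$ runs of at most $s$ consecutive points. For each run that meets $U'$, take as a box the segment spanned by its points in $U'$. Use the scheme of lemma \ref{lm:conv} for these boxes, so that $r=O(N^{2/3})$. The points of $U'$ in the box of $b$ are
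\[
(p_1^-(b)+j/N,\ p_2^-(b)),\qquad j\in J(b),
\]
for some set $J(b)\subset\{0,\dots,s-1\}$.

Give each player $s+1$ more groups, and increase $g$ accordingly throughout the scheme. For each $j\in\{0,\dots,s-1\}$ there is a group of two \emph{marks}, $[j,0]$ and $[j,1]$. The last group consists of $s$ \emph{pointers} $\langle j\rangle$. Both players veto two different strategies from the same new group, and they veto $\langle j\rangle$ against $[j,0]$. Impose on player $1$ the following equalities, each as two inequalities, where $b$ denotes the profile played when $E_1=1$:
\begin{gather}
\sum_j2^j\one_{t_2=[j,1]}-E_1\sum_{j\in J(b)}2^j=0,\label{eq:marks}\\
f_1-g\,p_1^-(b)E_1-g\sum_j\frac jN\one_{t_2=\langle j\rangle}=0.\label{eq:pointer}
\end{gather}
The scheme has $O(r+s)=O(N^{2/3})$ strategies and tests.

In a feasible product probability, the two players use a single common strategy in each new group. By (\ref{eq:marks}) and uniqueness of binary expansions, the mark $[j,1]$ is used exactly when $j\in J(b)$. The pointer is therefore some $j\in J(b)$, and by (\ref{eq:box}) and (\ref{eq:pointer}) the payoff is the corresponding point of $U'$. Conversely, each $b$ and each $j\in J(b)$ give a feasible product probability. The proof of lemma \ref{lm:conv} still shows that every feasible probability has its payoff in $Conv(U')$.

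Lemma \ref{lm:scheme} and proposition \ref{prop:cor} now give a game of size $O(N^{2/3})$ that realizes $(U',P')$ exactly. To obtain an open set, apply the proof of proposition \ref{prop:gen}. Treat marks and pointers as digits, and use the left side of (\ref{eq:pointer}) as $\chi_1$ for main strategies. Unused marks and pointers meet a veto, and the Jacobian has the same triangular form.

\emph{Lower bound.} The set $\Lambda=(3\epsilon\Z)^2\cap[0,1]^2$ has $w\geq1/(9\epsilon^2)$ points. The closed squares of radius $\epsilon$ around them are disjoint. If $NEP(\Gamma)$ is $\epsilon$-close to a nonempty set $U\subset\Lambda$, it meets exactly the squares centred in $U$. Suppose that size $m$ suffices for all such $U$. Duplicating strategies if needed, we see that $m\times m$ games produce at least $2^w-1$ different collections of squares met.

The Nash payoffs of a game with matrices $(A,B)$ meet a square $Q_1\times Q_2$ if and only if, for some set $I$ of rows and some set $J$ of columns, two linear systems are solvable. The first asks for a probability vector $y$ supported in $J$ and a number $u\in Q_1$ such that $(Ay)_i\leq u$ for all $i$, with equality for $i\in I$. The second is the corresponding system for $B$ and $Q_2$.

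Each system has $m+1$ unknowns and $O(m)$ inequalities. Its solution set is bounded, so it is nonempty exactly when it has a vertex. By Cramer's rule, this is decided by the signs of the minors of the augmented matrix. Consequently, the collection of squares met is determined by the signs of $w\,2^{O(m)}$ polynomials of degree at most $m+2$ in the $2m^2$ payoffs.

By a theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995), $t\geq v$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edt/v)^v$ sign vectors in $\{-,0,+\}^t$. Taking logarithms, we get
\[
w-1=O\big(m^2(m+\log w)\big).
\]
For large $w$ this forces $m\geq\log w$, and then $w=O(m^3)$. Bounded values of $w$ are covered by decreasing $c$.
\end{proof}

\appendix
\section{Proof of lemma \ref{lm:scheme}}

Call the strategies in $S_i$ \emph{old} and the others \emph{new}. Let $K_0$ bound the absolute values of the payoffs of $G$ and of all rewards, surpluses and tests. Take $L$ so large that $L^2-K_0-LK_0\geq L^2/2$. All payoffs of $\Gamma_L$ are then at most $L^2$ in absolute value. In this appendix, implied constants may depend on $G$ and on the scheme, but not on $L$.\\

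\noindent\textbf{Proof of (a).} Against old strategies, every new strategy is worse than every old one, so the equilibria of $G$ persist. Under a balanced $\nu$, every strategy used has surplus zero and earns its expected reward. An old strategy earns the same, and a test earns no more. A deviation within $T_i$ either has nonpositive expected surplus, or meets a veto with some conditional probability $\delta>0$. In the second case it gains at most $K_0-L\delta$, which is negative for $L>K_0/\delta$.\\

\noindent\textbf{Proof of (b).} Let $\mu$ be a correlated equilibrium of $\Gamma_L$. Let $\nu$ be its restriction to $T$, let $\sigma=\sigma(\nu)$, and let $\beta$ be the mass of $\mu$ outside $S\cup T$. The deviations from $t_i\in T_i$ to an old strategy and to a test $c$ give
\[
\nu_{t_i}[v_i]\geq L\nu_{t_i}(D_i),\qquad \nu_{t_i}[v_i]-L\nu_{t_i}(D_i)\geq L\nu_{t_i}[c].
\]
Therefore
\begin{equation}\label{eq:approx}
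\nu_{t_i}[v_i]\geq0,\qquad \nu(D_i)\leq\sigma/L,\qquad \nu_{t_i}[c]\leq\sigma/L.
\end{equation}

Next, add the incentive constraints for deviating from all new strategies to a fixed old one, over all players. At each profile outside $S\cup T$, some player plays a new strategy against $s_{-i}\notin T_{-i}$, and would gain at least $L^2-K_0$ by deviating. At most one player plays a test against $T_{-i}$, and he would lose at most $LK_0$. Hence
\begin{equation}\label{eq:beta}
L^2\beta/2\leq\sigma\leq nK_0.
\end{equation}

Hoffman's theorem (1952) states that the distance from a point to the solution set of a fixed solvable system of linear inequalities is at most a constant times the largest violation. The feasible measures form such a set, and it contains $0$. By (\ref{eq:approx}), there is a feasible $\nu'$ with $\|\nu-\nu'\|=O(\sigma/L)$. In particular, $\sigma(\nu')=\sigma+O(\sigma/L)$.

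The old strategies of a player all have the same payoffs outside $S_{-i}$. So the restriction of $\mu$ to $S$ is a multiple of a correlated equilibrium of $G$, and its vector $X_0$ of mass and payoffs lies in $\hat P$. Write the payoff $y$ of $\mu$ in the form
\[
\hat y=X_0+X(\nu')+\Delta.
\]
The profiles outside $S\cup T$ contribute at most $L^2\beta\leq2\sigma$, in absolute value, to each coordinate of $\Delta$. Surpluses and vetoes contribute $\nu[v_i]-L\nu(D_i)\in[0,\sigma]$ to the payoff of $i$. Replacing $\nu$ by $\nu'$ contributes $O(\sigma/L)$. So for large $L$, uniformly in $\mu$,
\[
\|\Delta\|\leq3\sigma+O(\sigma/L)\leq4\sigma(\nu').
\]
By assumption $X(\nu')+\Delta\in\hat P$, and hence $y\in P$.\\

\noindent\textbf{Proof of (c).} Suppose that there are Nash equilibria $x^L$ violating the conclusion along a sequence $L\to\infty$. We may assume that they converge to a product probability $x$. The estimates (\ref{eq:approx}) and (\ref{eq:beta}) did not use the assumption of (b). By (\ref{eq:beta}), $x$ is supported on $S\cup T$. Being a product, it is supported on $S$ or on $T$.

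In the first case, new strategies are strictly worse than old ones against $x^L$ for large $L$. So $x^L$ is a Nash equilibrium of $G$, a contradiction.

In the second case $x$ is feasible, by (\ref{eq:approx}). This excludes (c1). Under (c2), every player uses a neutral strategy in $x^L$ for large $L$. A neutral strategy never earns more than an old one. It earns strictly less when $s_{-i}\notin T_{-i}$, or when its owner vetoes the profile. It follows that $x^L$ is supported on $T$, gives no mass to vetoed profiles, and gives each player $i$ the payoff $x^L[f_i]$. The best-reply conditions now say that $x^L$ is balanced, again a contradiction.\qed

\end{document}
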